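# Picking Is Almost as Good as Rating: Interactive Regret Minimization Beyond Linear Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive regret minimization, introduced by Nanongkai et al. [16], leads a user to a nearly best tuple by asking her only to pick favorites. Their algorithm needs a linear utility function, flawless answers and artificial tuples. We drop all three requirements and ask whether picking is still enough.

We show that it is, for every convex and centrally symmetric class of utility functions. Suppose that $Q$ *exact numerical ratings* suffice to reach regret $\epsilon$ on every database. Then $(Q/\epsilon)^{O(1)}$ picks between two real tuples reach regret $O(\epsilon\log^2(Q/\epsilon))$ on every database. The constants do not depend on the class, the number of attributes or the database size. Both kinds of interaction are governed by one combinatorial parameter, the *needle number*. The result extends to users who confuse tuples of similar utility and to classes that are only approximately symmetric. We also prove that an almost quadratic overhead is unavoidable, and that the gap becomes exponential if either convexity or symmetry is removed.

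**Categories and Subject Descriptors:** H.2.4 [Database Management]: Systems—*Query processing*

**Keywords:** Regret Minimization, Comparisons, Nonlinear Utilities

## 1. INTRODUCTION

Suppose Bob is searching a rental website for an apartment. He cannot write down his utility function, but when he sees two listings he can say which he prefers. Nanongkai, Lall, Das Sarma and Makino [16] built interactive regret minimization on this ability alone. For linear utilities over $d$ attributes, they reached regret ratio $\epsilon$ with $O(d\log(d/\epsilon))$ such questions.

Bob violates their assumptions in three ways. His utility is not linear, since a second bedroom matters more to him than a fifth. He may choose the worse of two similar listings. He also expects every listing he sees to exist. All three difficulties are left open in [16].

Behind them lies a broader question, also raised in [16]: does an efficient system need to demand more of its user than picks? A natural stronger demand is a *rating*, in which Bob reports the exact utility of a listing.

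> If a few exact ratings always lead to a good tuple, do a few picks do so too?

There are reasons to doubt it. Ratings reveal arbitrarily small differences in utility, and a system can amplify these by interpolation. Picks reveal only an order. With artificial tuples one can often recover numbers by binary search against a yardstick, but a real database need not contain a yardstick. We would also like to know where the difficulty comes from.

> Which property of a class of utility functions determines how many questions are needed?

### Our results

We answer both questions for all convex, centrally symmetric classes. These include the monotone utilities with bounded slopes, their additive subclass, and balls in function norms. They may have infinite dimension.

The *needle number* $N$ is the size of the largest database that can hide a winner. In such a database, any one tuple may be better than the others by more than $\epsilon$, and the utilities of the others give no hint of which one it is. Clearly $\Omega(N)$ tuples must be displayed. We show that this is essentially the only obstacle.

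- A deterministic algorithm reaches regret $O(\epsilon\log^2(N/\epsilon))$ with $(N/\epsilon)^{O(1)}$ picks between real tuples (Theorem 1). It tolerates imprecise answers, and it applies to any convex class at a cost in regret proportional to the asymmetry of the class.
- Consequently, $\mathrm{poly}(d/\epsilon)$ picks suffice if and only if $\mathrm{poly}(d/\epsilon)$ exact ratings do. If the center of the class is a constant function, the same holds for $\mathrm{poly}(d,\log(1/\epsilon))$ (Corollary 8).
- Some symmetric convex classes need almost quadratically more picks than ratings (Theorem 9). Without symmetry, or without convexity, the gap can be exponential (Theorem 10).

These bounds concern the number of questions on a worst-case database. The exponent in our upper bound is large, and we make no claim about running time.

**Organization:** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 gives examples and Section 7 concludes. Deferred proofs are in Appendix A.

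## 2. RELATED WORK

Xie, Wong and Lall [18] studied algorithms that display only real tuples, which they call *strongly truthful*. For linear utilities and $n$ tuples, Zhang, Tatti and Gionis [19] obtained $O(d\log^2(d/\epsilon)\log n)$ comparisons. They also allow ties between similar tuples, at a cost that grows with the largest set of mutually similar tuples. Cohen-Addad et al. [7] proved related bounds for linear objectives over arbitrary set systems. For exact linear users these specialized bounds are better than ours. Particular nonlinear families have been studied without interaction [13] and through minimax-regret elicitation [5].

The closest work technically is that of Kane, Lovett, Moran and Zhang [12], on which [7, 19] build. They control comparison queries by an *inference dimension* and bound it for halfspaces under margin or bit-complexity assumptions. Our algorithm uses their sample, sort and prune scheme, derandomized as in [11]. Inference dimension is itself defined through comparisons, so it does not say how comparisons relate to ratings. Our main contribution, Lemma 4, supplies that relation.

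The needle number is a real-valued relative of the star number of Hanneke and Yang [9]. It is similar in spirit to the haystack dimension of Amin, Kearns and Syed [4], which concerns value queries. For functions close to a $k$-dimensional space, about $k$ value queries suffice if the approximation error may grow by a factor of $\sqrt k$ [14, 15]. A loss of this size is too large for our purpose, since $k$ may be any polynomial in $1/\epsilon$. Shah et al. [17] compare ordinal and cardinal feedback under parametric noise. Our model of imprecision is that of Ajtai et al. [2]. We know of no earlier reduction from ratings to picks for general symmetric convex classes.

## 3. DEFINITIONS

Let $X$ be the set of possible tuples, for example $[0,1]^d$. A *database* is a finite nonempty set $D\subseteq X$. A *class* $F$ is a set of functions $X\to[0,1]$ that is closed in the topology of pointwise convergence. The system knows $F$ and $D$, and the user has an unknown utility $f\in F$.

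The *regret* of $p\in D$ is $\max_{q\in D}f(q)-f(p)$. If the best tuple has utility at least $c$, the regret ratio of [16] lies between the regret and $1/c$ times the regret. For linear utilities, the normalization in [16] gives $c=1/d$.

Fix a known *imprecision* $\delta\ge0$. Only tuples of $D$ may be displayed, and there are two kinds of question.

- In a *pick*, the user sees some tuples and returns one whose utility is within $\delta$ of the best of them.
- In a *rating*, she sees one tuple and returns its utility to within $\delta/2$.

Subject to these rules, her answers are adversarial and need not be consistent. When $\delta=0$ they are exact, with ties broken arbitrarily.

Let $\mathrm{Pick}(\epsilon)$ be the least number of picks between two tuples with which a deterministic algorithm outputs a tuple of regret at most $\epsilon$, for every $D$ and $f$. Let $\mathrm{Rate}(\epsilon)$ be the corresponding number of ratings, where we allow randomization and failure probability $1/3$. Two ratings simulate a pick, so $\mathrm{Rate}(\epsilon)\le2\,\mathrm{Pick}(\epsilon)$.

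A *needle family* of size $m$ consists of distinct $q_1,\dots,q_m\in X$, functions $f_1,\dots,f_m\in F$ and numbers $b_1,\dots,b_m$ such that for all $i\ne j$,
$$|f_i(q_j)-b_j|\le\delta/2\qquad\text{and}\qquad f_i(q_i)>f_i(q_j)+\epsilon .$$
The *needle number* $N(\epsilon)$ is the largest size of such a family.

For convex $F$, let $G=\{(f-f')/2: f,f'\in F\}$. This set is convex and symmetric about $0$. It contains every $\sum_i\alpha_if_i$ with $f_i\in F$, $\sum_i\alpha_i=0$ and $\sum_i|\alpha_i|\le1$. For $\kappa\ge1$, we call $F$ *$\kappa$-balanced with center $f_0$* if $f_0+g/\kappa\in F$ for all $g\in G$. A centrally symmetric convex class is $1$-balanced.

We write $e_t$ for the indicator function of a point $t$, and $[M]=\{1,\dots,M\}$.

## 4. THE SortAndPrune ALGORITHM

**Theorem 1.** *Let $F$ be convex and $\kappa$-balanced, let $0<\epsilon\le1/2$ and $\delta\le\epsilon$, and suppose $N=N(\epsilon)$ is finite. On every database,* SortAndPrune *displays only pairs of real tuples and has the following guarantees, with absolute constants.*

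1. *It reaches regret $O(\kappa\epsilon\log^2(N/\epsilon))$ with $(N/\epsilon)^{O(1)}$ picks.*
2. *If the center is a constant function, a second choice of parameters reaches regret $O(\kappa\epsilon N^2\log(N/\epsilon))$ with $O(N^5\log^5(N/\epsilon))$ picks.*

Throughout, put $\eta=4\kappa\epsilon$. Put $m=N\lceil1/\epsilon\rceil+1$ in part 1 and $m=N+1$ in part 2. The algorithm also uses a tolerance $\gamma$, which is fixed in Lemma 5.

A function $f$ *fits* a list $L$ of distinct tuples if $f(p')\le f(p)+2\delta$ whenever $p$ precedes $p'$. The list *covers* a tuple $q$ if every $f\in F$ that fits $L$ satisfies
$$f(q)\le\max_{p\in L}f(p)+\gamma .$$
A list covers its own members, and it covers everything that one of its sublists covers. Deciding whether $L$ covers $q$ requires no questions.

**Algorithm 1** SortAndPrune$(D)$

1. Let $A$ be a maximal subset of $D$ in which any two tuples $p,q$ satisfy $\sup_{f\in F}|f(p)-f(q)|>50\eta$.
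2. While $A\neq\emptyset$:
   - Choose a smallest $S\subseteq A$ such that every ordering of $S$ covers at least a quarter of $A$.
   - Sort $S$ by quicksort, using picks and placing winners first. Call the result $L$.
   - Make the first tuple of $L$ a *finalist*, and delete from $A$ everything that $L$ covers.
3. Sort the finalists in the same way and output the first one.

The needle number enters the analysis only through the following lemma.

**Lemma 2.** *There is no set $T\subseteq X$ of size $m$ with functions $g_t\in G$, $t\in T$, such that $|g_t-\eta e_t|\le\delta/2$ on $T$.*

Its first consequence is that Step 1 removes all dependence on the size of the database.

**Lemma 3.** *After Step 1, $\log|A|=O(m\log(m/\epsilon))$.*

**Why sorting allows pruning.** Consider a long list in which no tuple is covered by the others. For each position, some utility decreases along the list except for a spike at that position. We call $\varphi_1,\dots,\varphi_M:[M]\to[0,1]$ a *$\gamma$-ladder* if each $\varphi_i$ is nonincreasing on $[M]\setminus\{i\}$ and $\varphi_i(i)\ge\varphi_i(j)+\gamma$ for all $j\ne i$.

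A ladder hides its spikes from picks. It need not hide them from ratings, because the decreasing part of $\varphi_i$ can encode $i$. The next lemma shows that on a large set of positions, the decreasing parts can be cancelled exactly while the spikes shrink only slightly.

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $0<\gamma\le1$ and $M=2^\ell\ge(m/\gamma)^C$, where $\ell$ is an integer. Given a $\gamma$-ladder of length $M$, let*
$$\Phi=\Big\{\sum_i\alpha_i\varphi_i:\ \sum_i\alpha_i=0,\ \sum_i|\alpha_i|\le1\Big\}.$$
*Then there is $T\subseteq[M]$ of size $m$ such that, for each $t\in T$, some member of $\Phi$ equals $\frac{\gamma}{8\ell^2}e_t$ on $T$.*

Cancelling $m$ values by plain linear algebra can shrink a spike by a factor polynomial in $m$. To avoid this, we take $T$ to be the leaves of a random tree of intervals. Seen from one leaf, the other leaves form fewer than $\ell^2$ clusters, and we cancel just one value per cluster. This leaves errors inside the clusters, at every scale. We repair them using the local drops of the ladder functions themselves. A stopping rule in the style of Calderón and Zygmund [6] selects scales at which these drops are much larger than the errors.

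Lemmas 2 and 4 together rule out long ladders.

**Lemma 5.** *In every list of $M$ distinct tuples, some tuple is covered by the list of the others, where*

1. *in part 1, $M=(m/\epsilon)^{O(1)}$ and $\gamma=32\eta\log_2^2M$;*
2. *in part 2, $M=O(m\log(m/\epsilon))$ and $\gamma=11mM\eta$.*

**Lemma 6.** *If $|A|\le n$, the set $S$ chosen in Step 2 has size $O(M\log(2n))$.*

**Proof of Theorem 1.** *Regret.* The user's utility $f$ fits every list produced by quicksort (cf. [1, 2]). Indeed, if $p$ precedes $p'$, then either $p$ beat $p'$, or $p$ beat a pivot that beat $p'$.

Let $p^*$ be the best tuple in $D$. By maximality, the initial set $A$ contains a tuple $p$ with $f(p)\ge f(p^*)-50\eta$. This tuple is eventually covered by a sorted list, whose finalist has utility at least $f(p)-\gamma-2\delta$. Step 3 loses at most another $2\delta$. The regret is therefore at most $50\eta+\gamma+4\delta=O(\gamma)$.

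*Number of questions.* Let $n$ be the initial size of $A$. There are $O(\log(2n))$ iterations, and each uses at most $|S|^2$ picks. By Lemma 6, the total, including Step 3, is $O(M^2\log^3(2n))$. Substituting Lemmas 3 and 5 gives both parts. □

## 5. LOWER BOUNDS

The needle number also limits systems that are allowed ratings.

**Theorem 7.** *Any algorithm that reaches regret $\epsilon$ with probability $2/3$ on every database must display at least $\frac23N(\epsilon)-1$ tuples in the worst case. This holds even if it uses both ratings and picks from sets of any size.*

**Corollary 8.** *Let $F$ be convex and $\kappa$-balanced, let $0<\epsilon\le1/2$ and $\delta\le\epsilon$, and suppose $\mathrm{Rate}(\epsilon)\le Q$ with $Q\ge1$. For an absolute constant $c$,*
$$\mathrm{Pick}\big(c\,\kappa\,\epsilon\log^2(Q/\epsilon)\big)\le(Q/\epsilon)^c .$$
*Moreover, let $\delta=0$ and let $F_1,F_2,\dots$ be convex classes such that $F_d$ is $\mathrm{poly}(d)$-balanced. If one of $N$, $\mathrm{Rate}$ and $\mathrm{Pick}$ is bounded by $\mathrm{poly}(d/\epsilon)$, then all three are. If the centers are constant, the same holds for $\mathrm{poly}(d,\log(1/\epsilon))$.*

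**Proof.** We have $\frac23N(\epsilon)-1\le\mathrm{Rate}(\epsilon)\le2\,\mathrm{Pick}(\epsilon)$, so Theorem 1 gives the inequality. For the equivalences, apply the appropriate part of Theorem 1 with $\epsilon'=(\epsilon/2d)^a$. Under the assumed bound on $N$, a large enough constant $a$ makes the regret at most $\epsilon$. □

The exponent $c$ cannot be smaller than $2$. To see this, take $\epsilon=1/\log^3k$ in the next theorem.

**Theorem 9.** *Let $\delta=0$. For every $k\ge2$ and $0<\epsilon<1$, there is a centrally symmetric convex class with $\mathrm{Rate}(\epsilon)=O(k\log k/\epsilon^2)$ and $\mathrm{Pick}(1/8)=\Omega(k^2)$.*

Neither hypothesis on the class can be dropped.

**Theorem 10.** *Let $\delta=0$. For every $n\geq 2$, there are two classes on $[n]$ with $\mathrm{Pick}(1/8)=\Omega(n)$. The first is convex and has $\mathrm{Rate}(\epsilon)=O(\epsilon^{-2}\log n)$ for all $0<\epsilon<1$. The second is centrally symmetric and has $\mathrm{Rate}(0)\le1$.*

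## 6. EXAMPLES

Theorem 1 reduces the design of an interactive algorithm to a bound on the needle number. We illustrate this with $\delta=0$. Given a needle family, discard an index with the largest $b_i$. On the remaining indices, the matrix $(f_i(q_j)-b_j)$ is diagonal, with diagonal entries larger than $\epsilon$.

**Finitely many features.** If $F$ lies in a linear space of dimension $k$, this matrix has rank at most $k+1$. Hence $N(\epsilon)\le k+2$.

**Additive utilities.** Let $F$ consist of the functions $\frac1d\sum_ih_i(x_i)$ on $[0,1]^d$, where each $h_i$ is nondecreasing and $1$-Lipschitz with $h_i(0)=0$. This class is convex, and it is symmetric about $\frac1{2d}\sum_ix_i$.

Round all coordinates down to multiples of $1/k$, where $k=\lceil30d/\epsilon^2\rceil$. This changes each utility by at most $1/k$ and puts it in a space of dimension $dk$. After rescaling rows, the identity matrix is therefore within $\beta=1/(k\epsilon)\le1/2$, entrywise, of a matrix of rank at most $dk+1$.

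Suppose that this matrix has a principal submatrix $B$ of order $n=\lfloor\beta^{-2}\rfloor$. The standard trace bound (see [3]) gives
$$\operatorname{rank}B\ge(\operatorname{tr}B)^2\Big/\sum_{i,j}B_{ij}^2\ge n/13>dk+1,$$
a contradiction. So $N(\epsilon)=O(d^2/\epsilon^2)$. Thus $\mathrm{poly}(d/\epsilon)$ picks between real tuples suffice on every database, although the shapes of the $h_i$ are unknown.

**All monotone utilities.** Now allow every monotone function with $f(0)=0$ and slope at most $1/d$ in each attribute, where $d$ is even. Greedily choose $2^{\Omega(d)}$ vectors $q\in\{0,1\}^d$ of weight $d/2$ with pairwise Hamming distance at least $d/4$. The function $\max\{0,\langle q,x\rangle/d-3/8\}$ equals $1/8$ at $q$ and $0$ at the other chosen vectors. So $N(\epsilon)\ge 2^{\Omega(d)}$ for $\epsilon<1/8$, and neither picks nor ratings are efficient.

## 7. CONCLUSIONS

For symmetric convex classes, a user who only picks is polynomially as useful as one who reports numbers, up to a squared logarithmic factor in regret. This remains true when every displayed tuple must be real and the answers are imprecise.

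Three questions remain. The best exponent in Corollary 8 is at least $2$, and we do not know its value. We do not know whether the logarithmic loss in regret is necessary. Finally, it would be useful to identify infinite-dimensional classes for which the algorithm can be made fast.

## APPENDIX

## A. OMITTED PROOFS

We use two standard facts.

**Duality.** Let $\Psi\subseteq\mathbb R^T$ be compact, convex and symmetric about $0$. Call $\lambda\in\mathbb R^T$ *admissible* if $|\langle\lambda,\psi\rangle|\le1$ for all $\psi\in\Psi$. If every admissible $\lambda$ has $\|\lambda\|_\infty\le1/\nu$, then $\nu e_t\in\Psi$ for all $t\in T$. This follows from the bipolar theorem.

**Packing.** In a seminormed space of dimension $k$, a ball of radius $r$ contains at most $(1+2r/\sigma)^k$ points with pairwise distances greater than $\sigma$.

### Proof of Lemma 2

Suppose that $T$ exists. By the choice of $m$, some $N+1$ of its points have $f_0$-values within $\epsilon$ of one another. On these points take $f_t=f_0+g_t/\kappa\in F$ and $b_t=f_0(t)$. For $t'\ne t$ we have $|f_t(t')-b_{t'}|\le\delta/2$ and $f_t(t)-f_t(t')\ge4\epsilon-\delta-\epsilon>\epsilon$. This is a needle family of size $N+1$, a contradiction. □

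### Proof of Lemma 3

We may assume $50\eta<1$, since otherwise $|A|=1$. Give $\mathbb R^D$ the seminorm $\|\lambda\|=\max_{g\in G}|\sum_p\lambda_pg(p)|$, and identify tuples with unit coordinate vectors. Each tuple has seminorm at most $1/2$.

Choose $R_0\subseteq A$ of size at least $|A|/\lceil1/\eta\rceil$ on which $f_0$ varies by at most $\eta$. Since $F\subseteq f_0+2G$, the points of $R_0$ have pairwise distances greater than $24\eta$. Put $P=(1+1/\eta)^m$.

*Observation.* Let $R\subseteq R_0$ have more than $P$ points, and let $Y\subseteq D$ have at most $m$ points. Then some $g\in G$ vanishes on $Y$ and exceeds $6\eta$ at a point of $R$.

Otherwise, by the Hahn–Banach theorem, every point of $R$ is within $6\eta$ of the span of $Y$. The nearest points in that span have seminorm at most $1$ and pairwise distances greater than $12\eta$. This contradicts the packing bound.

Now suppose $|R_0|>P\lceil m/\eta\rceil^{2m}$. For $t=1,\dots,m$, we construct $x_t\in R_{t-1}$, $g_t\in G$ and $R_t\subseteq R_{t-1}$ with $|R_t|\ge|R_{t-1}|/\lceil m/\eta\rceil^2$ such that
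$$g_t(x_j)=0\ \ (j<t),\qquad|g_t(x_t)|\ge2\eta,\qquad|g_t|\le\eta/m\ \text{ on }R_t .$$

Apply the observation twice and rescale. This gives $g,g'\in G$ vanishing on $x_1,\dots,x_{t-1}$, and $y,y'\in R_{t-1}$, with
$$g(y)=\max_{R_{t-1}}|g|=6\eta,\qquad g'(y)=0,\qquad g'(y')=6\eta .$$
By pigeonhole, there is a set $R_t$ of the required size on which $g$ and $g'$ each vary by at most $\eta/m$. Choose $g_t=ag+a'g'$ with $|a|+|a'|=1$ that vanishes at one point of $R_t$. Then $|g_t|\le\eta/m$ on $R_t$. If $|a|\ge1/3$, take $x_t=y$. Otherwise $|g_t(y')|\ge6\eta(|a'|-|a|)\ge2\eta$, and we take $x_t=y'$.

Let $T=\{x_1,\dots,x_m\}$, and let $\lambda$ be admissible for $G|_T$. If its largest coordinate in absolute value is at $x_t$, then $1\ge|\langle\lambda,g_t\rangle|\ge(2\eta-\eta)\|\lambda\|_\infty$. By duality, $G|_T$ contains $\eta e_x$ for every $x\in T$. This contradicts Lemma 2. □

### Proof of Lemma 4

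By duality, it suffices to find a set $T$ of at least $m$ points such that every $\lambda$ admissible for $\Phi|_T$ satisfies $\|\lambda\|_\infty\le8\ell^2/\gamma$.

**Notation.** Obtain a nonincreasing function $g_i$ from $\varphi_i$ by replacing its value at $i$ with its value at a neighbor of $i$. For an interval $J\subseteq[M]$, define
$$v_i(J)=g_i(\min J)-g_i(\max J),\qquad w(J)=\max_{i\in J}v_i(J),\qquad\rho(J)=w(J)/\sqrt{|J|}.$$
Fix an index attaining $w(J)$ and call it the *witness* of $J$. The function $w$ is monotone under inclusion. The sum of $v_i$ over disjoint subintervals of $J$ is at most $v_i(J)$. *Dyadic* intervals are those obtained from $[M]$ by repeated halving.

Put $\tau=\gamma/(4m)$ and $h=\lceil\log(2m)/\log\ell\rceil$, so that $2m\le\ell^h\le2m\ell$. Let $K$ and $s$ be the least powers of two with $K\ge\ell^{16}$ and $s\ge\ell^7m^2/\gamma$. If $C$ is large enough, then $\ell\ge10$, $h\le\ell-1$ and
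$$(2K^2)^h/\sqrt M\le\tau/\sqrt s.\tag{1}$$
Indeed, $(2K^2)^h\le(2m\ell)^{33}$, so (1) only requires $M\ge(m\ell/\gamma)^{O(1)}$.

**Step 1: flat intervals.** Suppose a dyadic interval $J$ of length $s$ has $w(J)\le\tau$. By pigeonhole, there are $m+1$ indices $i\in J$ whose values $g_i(\min J)$ lie within $\tau$ of one another. Any two of their functions $g_i$ differ by at most $2\tau$ on $J$.

Let $T$ consist of $m$ of these indices, and let $o$ be the remaining one. Given an admissible $\lambda$, choose $t$ with $|\lambda_t|=\|\lambda\|_\infty$ and test $\lambda$ against $(\varphi_t-\varphi_o)/2$. This gives $1\ge\frac12(\gamma-2\tau m)\|\lambda\|_\infty$, so $\|\lambda\|_\infty\le4/\gamma$ and we are done.

From now on, assume that $w(J)>\tau$ for every dyadic interval of length at least $s$.

**Step 2: cancelling a few values.**

**Claim 11.** *Let $V\ge\omega>0$ and $n\ge2\ell^4V/\omega+1$. Suppose that distinct ladder functions $\psi_1,\dots,\psi_n$ and positions $x_k,y_k$ satisfy, for each $k$,*
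$$|\psi_k(x_k)-\psi_k(y_k)|\ge\omega,\qquad\sum_{j\ne k}|\psi_k(x_j)-\psi_k(y_j)|\le V .$$
*Then, for every $R\subseteq[M]$ with $|R|\le\ell^2-2$, some combination $\varphi\in\Phi$ of the $\psi_k$ vanishes on $R$ and has $|\varphi|\ge\omega/(4\ell^2)$ at one of the positions $x_k,y_k$.*

*Proof.* Consider the matrix with entries $|\psi_k(x_j)-\psi_k(y_j)|$. In a random principal submatrix of order $\ell^2$, the off-diagonal entries have expected sum at most $\ell^4V/(n-1)\le\omega/2$. Fix a submatrix whose sum is at most $\omega/2$.

The conditions $\sum\alpha_k=0$ and $\varphi|_R=0$, for $\varphi=\sum\alpha_k\psi_k$, are fewer than $\ell^2$ homogeneous equations. So they have a solution supported on the chosen indices with $\sum|\alpha_k|=1$. For the largest $|\alpha_k|$, we get $|\varphi(x_k)-\varphi(y_k)|\ge|\alpha_k|\omega/2\ge\omega/(2\ell^2)$. □

**Step 3: splitting an interval.** Let $U$ be dyadic with $|U|\ge s$ and $K^2\rho(U)\le\tau/\sqrt s$. Consider the maximal dyadic intervals $J\subseteq U$ with $\rho(J)\ge K^2\rho(U)$.

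Every dyadic subinterval of length $s$ satisfies this inequality. So the maximal intervals partition $U$ and have length at least $s$. Since $w(J)\le w(U)$, they have length at most $|U|/K^4$. Their dyadic parents fail the inequality, so $\rho(J)\le2K^2\rho(U)$.

At most $\ell$ lengths occur. Fix a length $L$ whose intervals cover at least a $1/\ell$ fraction of $U$, and call these intervals the *blocks* of $U$. A *window* of $U$ is a dyadic subinterval of length $KL$ that contains at least $K/(2\ell)$ blocks. Blocks outside windows cover at most a $1/(2\ell)$ fraction of $U$. Hence there are at least $|U|/(2\ell KL)$ windows.

Put $\omega_U=K^2\rho(U)\sqrt L$. By maximality of the blocks, every block $J$ and window $W$ satisfy
$$\omega_U\le w(J)\le2\omega_U,\qquad w(W)\le\sqrt K\,\omega_U.\tag{2}$$
The number of windows times $\omega_U$ is at least $Kw(U)\sqrt{|U|/L}/(2\ell)\ge K^3w(U)/(2\ell)$. The windows are disjoint, so for a uniformly random window $W$ and any fixed $i\in[M]$,
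$$\frac{\mathbb E\,v_i(W)}{\omega_U}\le\frac{2\ell}{K^3}\cdot\frac{v_i(U)}{w(U)}.\tag{3}$$

**Step 4: a random tree.** The root is $[M]$. Each node $U$ of depth less than $h$ chooses a uniformly random window $W_U$. Its children are a uniformly random sequence of $\ell$ distinct blocks in $W_U$. Every node uses fresh randomness. A node of depth $j$ has $\rho\le(2K^2)^j/\sqrt M$, so (1) ensures that Step 3 always applies.

Each of the $\ell^h$ leaves *marks* one of its positions uniformly at random, excluding the witnesses of itself and its ancestors. For a node $U$, let $a(U)$ be the mark of the leaf reached from $U$ by always moving to the first child.

Write $J^+$ for the parent of $J$ in this tree, and define
$$E_i(U)=\sum_{J\text{ strictly below }U}\frac{v_i(W_{J^+})}{w(J)} .$$
This quantity will bound the error made by treating $g_i$ as constant on the marks in $U$. Put $\theta=4\ell^2/K^3\le1$. We claim that, given $U$,
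$$\mathbb E\,E_i(U)\le\theta\,v_i(U)/w(U).\tag{4}$$
At a leaf the left side is zero. At any other node, condition on the window and the children. By induction and (2), each of the $\ell$ children, together with its subtree, contributes at most $(1+\theta)v_i(W_U)/\omega_U$ in expectation. Now (3) gives (4).

For a non-root node $J$, let $\mathcal S(J)$ consist of the siblings of $J$ and the siblings of its ancestors. The nodes of $\mathcal S(J)\cup\{J\}$ partition the marks. Put $R(J)=\{a(U):U\in\mathcal S(J)\}$, so that $|R(J)|\le(\ell-1)h\le\ell^2-2$.

Call an index $i\in W_{J^+}$ *quiet for $J$* if
$$\sum_{U\in\mathcal S(J)\cup\{J\}}E_i(U)\le\frac1{16\ell^2}.$$
For each $U$ in this sum, the window $W_{U^+}$ contains both $i$ and $U$. So (2) gives $v_i(U)\le\sqrt K\,w(U)$. Condition on the choices made at the strict ancestors of $J$. By (4) and Markov's inequality, for each fixed $i\in W_{J^+}$,
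$$\Pr[i\text{ is not quiet for }J]\le16\ell^4\theta\sqrt K\le K^{-2}.\tag{5}$$

**Step 5: most nodes are good.** Call a non-root node $J$ *good* if it satisfies the following conditions.

- **(a)** The witnesses of all blocks in $W_{J^+}$ are quiet for $J$.
- **(b)** Some $\varphi\in\Phi$, using only the functions indexed by these witnesses, vanishes on $R(J)$ and has $|\varphi(a(J))|\ge w(J)/(8\ell^2)$.
- **(c)** If $J$ is a leaf, some $\varphi\in\Phi$, using only functions indexed by quiet $i\in J$, vanishes on $R(J)$ and has $|\varphi(a(J))|\ge\gamma/(4\ell^2)$.

We bound the failure probabilities for the node at a fixed place in the tree. A window has at most $K$ blocks, so by (5), condition (a) fails with probability at most $1/K$.

For (b), condition on everything except the choice of $J$ and the choices in its subtree. This fixes $W=W_{J^+}$, $\omega=\omega_{J^+}$ and $R(J)$. Call a position $x$ *bad* if no $\varphi\in\Phi$ that uses only the witnesses in (a) and vanishes on $R(J)$ has $|\varphi(x)|\ge\omega/(4\ell^2)$.

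Let $n=\lceil2\ell^4\sqrt K\rceil+1$, and suppose that $3n$ blocks in $W$ contain bad positions. Group them from left to right into triples. In the $k$th triple, take bad positions $x_k,y_k$ in the two outer blocks, and let $\psi_k$ be the function of the witness of the middle block. None of these positions is the spike of any $\psi_k$, and the intervals $[x_k,y_k]$ are disjoint. By (2), Claim 11 applies with $V=\sqrt K\omega$, and this contradicts badness.

So fewer than $3n\le9\ell^4\sqrt K$ blocks contain bad positions. The node $J$ is uniform among at least $K/(2\ell)-\ell\ge K/(3\ell)$ blocks, and $w(J)\le2\omega$. Hence (b) fails with probability at most $27\ell^5/\sqrt K\le27/\ell^3$.

For (c), the mark of the leaf $J$ is independent of the subtrees of $\mathcal S(J)$, given the choices at the strict ancestors of $J$. Also $E_i(J)=0$. So by (5), the mark fails to be quiet with probability at most $K^{-2}$.

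Now condition on everything except this mark. Call a quiet position of $J$ *bad* if marking it would violate (c). Let $n=\lceil2\ell^4/\gamma\rceil+1$, and suppose there are bad positions $x_1<y_1<\dots<x_n<y_n$. Claim 11 with $\psi_k=\varphi_{y_k}$, $\omega=\gamma$ and $V=1$ gives a contradiction. So there are at most $6\ell^4/\gamma$ bad positions. The mark is uniform among at least $s-\ell\ge\ell^7/(2\gamma)$ positions, and so it is bad with probability at most $12/\ell^3$.

In total, a node fails to be good with probability at most $40/\ell^3$. For any leaf, all $h$ non-root nodes on its path are therefore good with probability at least $1-40/\ell^2\ge1/2$. Fix an outcome with at least $\ell^h/2\ge m$ such leaves, and let $T$ be the set of their marks.

**Step 6: bounding admissible vectors.** Let $\lambda$ be admissible for $\Phi|_T$, and extend it by zero. Write $\lambda(U)=\sum_{t\in U}\lambda_t$, and let
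$$Z=\max_{J\ne\text{root}}|\lambda(J)|\,w(J).$$
Telescoping along paths of the tree gives, for every node $U$ and index $i$,
$$\sum_{t\in U}\lambda_tg_i(t)-\lambda(U)g_i(a(U))=\sum_{J\text{ strictly below }U}\lambda(J)\big(g_i(a(J))-g_i(a(J^+))\big).$$
Both $a(J)$ and $a(J^+)$ lie in $W_{J^+}$. Therefore
$$\Big|\sum_{t\in U}\lambda_tg_i(t)-\lambda(U)g_i(a(U))\Big|\le Z\,E_i(U).\tag{6}$$

Suppose $Z>0$, and let $J$ attain it. Then $J$ contains a point of $T$, so it is good. Take $\varphi=\sum\alpha_i\varphi_i$ from (b). Any mark in $W_{J^+}$ lies in a child of $J^+$ and differs from the witness of that child. So no index used by $\varphi$ is a mark, and $\varphi=\sum\alpha_ig_i$ at every mark.

Sum (6) over $U\in\mathcal S(J)\cup\{J\}$ with coefficients $\alpha_i$. Using (a) and $\varphi|_{R(J)}=0$, we obtain
$$1\ge|\langle\lambda,\varphi\rangle|\ge|\lambda(J)|\,|\varphi(a(J))|-\frac Z{16\ell^2}\ge\frac Z{16\ell^2}.$$
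Thus $Z\le16\ell^2$.

Finally, let $t\in T$ be the mark of the leaf $J$, and take $\varphi$ from (c). Its spikes lie in $J$, and $t$ is the only mark in $J$. Applying (6) to the nodes of $\mathcal S(J)$ gives
$$1\ge|\lambda_t|\frac\gamma{4\ell^2}-\frac Z{16\ell^2}\ge|\lambda_t|\frac\gamma{4\ell^2}-1 .$$
Hence $|\lambda_t|\le8\ell^2/\gamma$. □

### Proof of Lemma 5

Suppose that no tuple of the list $q_1,\dots,q_M$ is covered by the others. For each $i$, some $f_i\in F$ fits the list without $q_i$ and has $f_i(q_i)>f_i(q_j)+\gamma$ for all $j\ne i$. In particular, $\gamma<1$. Define
$$\varphi_i(i)=f_i(q_i),\qquad\varphi_i(j)=\max\{f_i(q_k):k\ge j,\ k\ne i\}\quad(j\ne i).$$
This is a $\gamma$-ladder, and $|\varphi_i(j)-f_i(q_j)|\le2\delta$ for all $i,j$.

*Part 1.* Let $M$ be the least power of two with $M\ge(m/\epsilon)^C$. Since $\gamma\ge\epsilon$, Lemma 4 applies. For each $t\in T$, it gives a combination $\sum\alpha_i\varphi_i\in\Phi$ equal to $4\eta e_t$ on $T$. Then $\frac14\sum\alpha_if_i$ belongs to $G$ and is within $\delta/2$ of $\eta e_t$ on the corresponding tuples. This contradicts Lemma 2.

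*Part 2.* We combine the maximal-volume argument [8] with the pigeonhole argument of [12]. Choose $M=O(m\log(m/\epsilon))$ with $2^{M-1}>(1+4M/\eta)^m$. Let $B$ be the matrix with entries $(\varphi_i(j)-f_0)/2$. Its $i$th row is within $\delta$ of the values of $(f_i-f_0)/2\in G$.

We first show that $B$ is entrywise within $2m\eta$ of a matrix $B'$ of rank less than $m$. Assume $\operatorname{rank}B\ge m$, and let $\Delta_k$ be the largest absolute value of a $k\times k$ minor. By Cramer's rule, the inverse of a submatrix attaining $\Delta_m$ has entries at most $\Delta_{m-1}/\Delta_m$ in absolute value. Put $\nu=\Delta_m/(m\Delta_{m-1})$. On the columns of this submatrix, each $\nu e_t$ is thus a combination of rows with coefficients of $\ell_1$-norm at most $1$.

If $\nu\ge2\eta$, scaling these combinations by $\eta/\nu$ contradicts Lemma 2. Hence $\Delta_m/\Delta_{m-1}<2m\eta$. The entries of the Schur complement of a submatrix attaining $\Delta_{m-1}$ are at most $\Delta_m/\Delta_{m-1}$ in absolute value. Subtracting this complement from its block gives $B'$.

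For $j=2,\dots,M$, let $d_j$ be column $j$ minus column $j-1$ of $B$, and define $d'_j$ likewise for $B'$. The $2^{M-1}$ subset sums of the $d'_j$ have sup-norm at most $2M$. By the packing bound, two of them are within $\eta$. So there are $\sigma_j\in\{0,\pm1\}$, not all zero, with $\|\sum\sigma_jd_j\|_\infty\le\eta+4mM\eta\le5mM\eta$.

Let $k$ be the last index with $\sigma_k\ne0$. Row $k$ is nonincreasing before position $k$, so
$$B_{k,k}-B_{k,k-1}\le B_{k,1}-B_{k,k-1}+5mM\eta .$$
Thus $\varphi_k(k)-\varphi_k(1)\le10mM\eta<\gamma$, a contradiction. □

### Proof of Lemma 6

Put $k=\lceil16M\ln n\rceil+2M$. If $|A|\le k$, then $S=A$ qualifies. Otherwise, take a uniformly random $k$-subset $S$ of $A$. Hoeffding's inequality [10] shows that a fixed list covering less than a quarter of $A$ covers at least half of $S$ with probability at most $e^{-k/8}$. There are fewer than $n^{2M}$ lists of length $2M-1$ from $A$. So we can fix $S$ for which this happens for none of them.

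Order $S$ arbitrarily. In any sublist of length $2M$, fewer than $M$ tuples are not covered by the rest. Otherwise, $M$ of them would form a list contradicting Lemma 5. By averaging, some sublist of length $2M-1$ covers at least half of the other tuples of $S$. It therefore covers at least half of $S$, and hence a quarter of $A$. So does the whole ordered list. □

### Proof of Theorem 7

Take a needle family of size $m$ as the database, and give the user utility $f_i$ for a uniformly random $i$. Until $q_i$ is displayed, she rates $q_j$ as $b_j$ and picks a displayed tuple with the largest $b_j$, breaking ties by index. These answers are legal and do not depend on $i$.

Fix the random choices of an algorithm that displays at most $k$ tuples, and run it on these answers. Unless $q_i$ is among the tuples that it displays or outputs, its regret exceeds $\epsilon$. Its success probability is therefore at most $(k+1)/m$. □

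The same *hiding argument* applies whenever $m$ users each accept only their own tuple and can all answer by a common rule until that tuple is displayed.

### Proof of Theorem 9

Let $X=[k]^2$, and call the first coordinate $c(x)$ the *column* of $x$. Put $\sigma_0(c)=1-c/(2k)$. Given sign vectors $\sigma_x\in\{\pm1\}^k$ for $x\in X$, define
$$u_x(y)=e_x(y)+\sigma_0(c(y))+\frac{\sigma_x(c(y))}{5k},\qquad F=\Big\{\frac12+\frac14\sum_x\alpha_xu_x:\ \|\alpha\|_1\le1\Big\}.$$
Since $|u_x|\le2$, all values lie in $[0,1]$.

*Picks.* The user $\frac12+\frac14u_x$ has regret greater than $1/8$ on every tuple other than $x$. Until $x$ is displayed, she may pick the lexicographically first tuple. The hiding argument gives $\mathrm{Pick}(1/8)=\Omega(k^2)$.

*Choice of signs.* Put $\theta=\epsilon/25$. We may assume $\theta\ge1/k$, since otherwise we can afford to rate all of $X$. Choose $b_0=O(\theta^{-2}\log k)$ with $2e^{-\theta^2b_0/2}\le(k^2+1)^{-2}/16$.

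For a set $B$ of at least $b_0$ columns, join distinct $x,y\in X\cup\{0\}$ if $|\sum_{c\in B}\sigma_x(c)\sigma_y(c)|>\theta|B|$. Call the non-isolated tuples *exceptional for $B$*. If there are at least $k$ of them, the graph contains a forest with $r=\lceil k/2\rceil$ edges.

Choose the signs at random. For a fixed forest, expose each tree from a root, using $0$ as the root if it is present. By Hoeffding's inequality, the forest appears with probability at most $(2e^{-\theta^2b_0/2})^r$. There are at most $(k^2+1)^{2r}$ forests and $2^k$ sets $B$, and $2^k16^{-r}<1$. So we can fix signs for which every $B$ has fewer than $k$ exceptional tuples.

*Ratings.* Let the columns of $D$ have sizes $n_1\ge n_2\ge\cdots$. If $bn_b<k/\theta$ for all $b\ge b_0$, then $|D|=O(k\log k/\theta^2)$, and we rate all of $D$.

Otherwise, take $b\ge b_0$ with $bn_b\ge k/\theta$, and let $B$ be the $b$ largest columns. Rate $\lceil k/(\theta b)\rceil$ tuples in each of them, and all tuples of $D$ that are exceptional for $B$. This uses $O(k/\theta)$ ratings. Output the best tuple for any utility consistent with the answers.

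Two consistent utilities differ by $u/2$, where $u=\sum\alpha_xu_x$ has $\|\alpha\|_1\le1$ and vanishes on the rated tuples. Write $u(y)=\alpha_y+z(c(y))$, where
$$z=\beta\sigma_0+\frac1{5k}\sum_x\alpha_x\sigma_x,\qquad\beta=\sum_x\alpha_x .$$
Each rated $y$ has $\alpha_y=-z(c(y))$, so the average of $|z|$ over $B$ is at most $\theta/k$. Since $\sigma_0\ge1/2$, it follows that $|\beta|\le3/k$, and hence $|z|\le4/k$ everywhere.

For a non-exceptional $y$, averaging $\sigma_yz$ over $B$ gives
$$|\alpha_y|\le5k(\theta/k+|\beta|\theta)+\theta\le21\theta .$$
Therefore $|u|\le25\theta=\epsilon$ on $D$, and the regret is at most $\epsilon$. □

### Proof of Theorem 10

*The convex class.* Let $f_i(j)$ equal $1/2$, $1$ and $0$ for $j<i$, $j=i$ and $j>i$ respectively, and let $F$ be the convex hull of the $f_i$. User $f_i$ may pick the smallest displayed index until $i$ is displayed. The hiding argument gives $\mathrm{Pick}(1/8)=\Omega(n)$.

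A general member of $F$ is $f(j)=w_j+\frac12\sum_{i>j}w_i$ for a probability vector $w$. Its total variation is at most $3/2$. Put $\theta=\epsilon/4$, and call $\lceil1/\theta\rceil$ consecutive tuples of $D$ a *batch*.

Rate the first and last batches, or all of $D$ if it is too small. For a maximal run $I$ of unrated tuples, let $a$ and $c$ be the smallest ratings in the batches just before and just after it. If $a-c\le\theta$, discard $I$. Otherwise, rate a batch in the middle of $I$, or all of $I$ if it is shorter than a batch, and recurse on both sides. Output the best rated tuple.

For a discarded run $I$, let $\mu$ be the weight of $w$ on $[\min I,\max I]$, and let $\mu'$ be its weight beyond $\max I$. Then $a\ge(\mu+\mu')/2$. Some tuple in the following batch has weight at most $\theta$, so $c\le\theta+\mu'/2$. Hence $\mu\le4\theta$, and every tuple of $I$ has utility at most $\mu+\mu'/2\le a+\epsilon$. So the regret is at most $\epsilon$.

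At one depth of the recursion, the drops from $a$ to $c$ occur on intervals with disjoint interiors. So at most $3/(2\theta)$ runs are split at that depth. There are $O(\log n)$ depths, which gives $O(\epsilon^{-2}\log n)$ ratings.

*The symmetric class.* Take the $2n$ functions $\frac12\pm\big(\frac14e_i+\frac i{4n}\big)$. One exact rating identifies the function. Each function with a plus sign is constant except at its own index, where it is larger by $1/4$. The hiding argument again gives $\mathrm{Pick}(1/8)=\Omega(n)$. □
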